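# The Euler maximum likelihood estimator of a stochastic differential mixed-effects model can have a nonparametric limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed models defined by a stochastic differential equation (SDE) are often fitted by maximizing the likelihood of an Euler scheme of step $1/r$. We determine the limit of this procedure as $r\to\infty$ when the means and variances of the random effects are unrestricted. For a class of growth models that includes logistic growth with a constant input, the Euler laws become dense in the set of all distributions of nonnegative vectors, although the number of parameters is fixed. Consequently, for every nonnegative data set, the fitted law accumulates only on nonparametric maximum likelihood estimators, and the estimated noise level tends to its imposed lower bound. The estimator never converges to the exact maximum likelihood estimator. In contrast, for the logistic and related models, the likelihood of a splitting scheme converges uniformly on the same parameter set.

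**Keywords.** Mixed models, Stochastic differential equations, Euler scheme, Nonparametric maximum likelihood, Quadratic map, Splitting scheme

## 1. Introduction

Growth curves recorded on several subjects are often described by an SDE whose coefficients vary randomly between subjects. The transition density is rarely known, and it is usual to replace it by that of an Euler scheme of step $1/r$ (Pedersen, 1995). For mixed models, Donnet and Samson (2008) bound the resulting error on the likelihood by $C/r$. Donnet and Samson (2011) maximize the Euler likelihood by a stochastic EM algorithm coupled with a particle method, and point out that close likelihoods need not have close maximizers.

On a compact parameter set, uniform convergence settles this point. However, the closed-form M-steps for the means and variances of the random effects range over an unbounded set. We ask what the Euler maximum likelihood estimator (MLE) converges to on that set when the grid is refined.

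Numerical schemes are known to create false optima. For ordinary differential equations, Creswell et al. (2023) describe local optima that disappear when the solver is made more accurate. O'Brien et al. (2025) find, for linear equations, wrong parameter values that give the same numerical solution as the right ones. Lu and Tsai (2025) relate the fitted dynamics to the stability region of the scheme. These works concern the reproduction or the distortion of trajectories of the model. To our knowledge, the limit of the whole approximate statistical model has not been identified for a nonlinear equation.

We show that this limit can contain every law. For a logistic model with ten population parameters, the Euler laws approximate any distribution on $[0,\infty)^J$, where the number $J$ of observation times is arbitrary. The maximum of the Euler likelihood therefore tends to the nonparametric maximum of Kiefer and Wolfowitz (1956). The false optima are global, they beat every parameter of the exact model, and they occur for every data set and every sufficiently fine grid.

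The proof exploits the chaotic behavior of the Euler scheme (Yamaguti and Matano, 1979). Piantadosi (2018) and Boué (2019) use the logistic map to store one data sequence in one real number. Here a whole distribution must be stored, since the subjects are independent draws from a fixed family. We prescribe the critical orbit of a quadratic map, as in kneading theory (Milnor and Thurston, 1988). Hofbauer and Keller (1990) use this device to control time averages, whose limits are necessarily invariant measures. We also control the mass received by each phase of an attracting cycle, which removes the invariance constraint.

Section 2 introduces the model. Section 3 states the results on the Euler scheme, and Section 4 treats the splitting scheme. Section 5 discusses their scope. Proofs are given in the Appendix.

## 2. Mixed model and its Euler approximation

### 2.1. Model and assumptions

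Subject $i=1,\dots,n$ is observed at times $j=1,\dots,J$:
$$y_{ij}=X_i(j)+\sigma\varepsilon_{ij},\qquad dX_i=a(X_i,\phi_i)\,dt+\gamma\, b(X_i)\,dB_i,\qquad X_i(0)=e^{\zeta_i}. \tag{1}$$
The $\varepsilon_{ij}$ are standard Gaussian and the $B_i$ are Brownian motions. The random effect $(\phi_i,\zeta_i)\in\mathbb R^p\times\mathbb R$ has independent Gaussian coordinates, with means $\mu$ and standard deviations $\omega$. All these variables are independent. For fixed $\gamma_+,\sigma_->0$, the parameter is
$$\theta=(\mu,\omega,\gamma,\sigma)\in\Theta=\mathbb R^{p+1}\times(0,\infty)^{p+1}\times(0,\gamma_+]\times[\sigma_-,\infty).$$
The bound $\sigma\ge\sigma_-$ keeps all the likelihoods below bounded. We assume throughout:

**(M1)** The functions $a$ and $b$ are locally Lipschitz on $[0,\infty)\times\mathbb R^p$ and $[0,\infty)$. For every $\theta$, the solution stays in $(0,\infty)$ and $X_i(1)$ is an unbounded random variable.

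**(M2)** For all $\kappa_0,\kappa_1,\kappa_2>0$, the polynomial $\kappa_0+\kappa_1x-\kappa_2x^2$ is a locally uniform limit on $[0,\infty)$ of drifts $a(\cdot,\phi)$.

**(M3)** There is $v\in\mathbb R^p$ such that $a(x,\phi+sv)=e^sa(x,\phi)$ for all $s\in\mathbb R$.

Assumption (M3) says that the time scale is unknown. The main example is logistic growth with a constant input:
$$a(x,\phi)=\iota+\rho x(1-x/A),\qquad b(x)=x,\qquad \phi=(\log\iota,\log\rho,\log A). \tag{2}$$
The assumptions also hold for
$$a(x,\phi)=\iota+\rho x\,g(x/A)-kx,\qquad b(x)=x,\qquad\phi=(\log\iota,\log\rho,\log A,\log k), \tag{3}$$
where $g$ is $C^1$ and nonincreasing, with $g(0)=1$ and $g'(0)<0$. To check (M2), take $\iota=\kappa_0$, $\rho=\kappa_2A/|g'(0)|$, $k=\rho-\kappa_1$ and let $A\to\infty$. Michaelis–Menten production, $g(u)=1/(1+u)$, gives a globally Lipschitz drift. Superlinear growth is therefore not the cause of what follows.

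### 2.2. Exact, Euler and nonparametric likelihoods

The Euler scheme is defined by $X_0=e^\zeta$ and
$$X_{u+1}=X_u+r^{-1}a(X_u,\phi)+r^{-1/2}\gamma\, b(X_u)U_u, \tag{4}$$
with independent standard Gaussian $U_u$. Negative values may be handled by any convention, such as truncation, reflection or extension of the coefficients. Let $\nu_{r,\theta}$ be the law of $(X_r,X_{2r},\dots,X_{Jr})$, and $\nu_\theta$ that of $(X(1),\dots,X(J))$.

Fix data $y_1,\dots,y_n\in[0,\infty)^J$. Let $f$ be the density of $\mathcal N(0,\sigma_-^2I_J)$. For a law $G$ on $\mathbb R^J$, set
$$\mathcal L(G)=\sum_{i=1}^n\log\int f(y_i-x)\,G(dx),\qquad \ell_{NP}=\sup_G\mathcal L(G).$$
A maximizer of $\mathcal L$ is a nonparametric MLE (NPMLE). With $N_\sigma=\mathcal N(0,(\sigma^2-\sigma_-^2)I_J)$, the exact and Euler log-likelihoods are
$$\ell(\theta)=\mathcal L(\nu_\theta*N_\sigma),\qquad \ell_r(\theta)=\mathcal L(\nu_{r,\theta}*N_\sigma).$$

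## 3. Euler scheme: limit of the maximum likelihood estimator

### 3.1. Density of the Euler laws

Let $\pi$ be the Prokhorov distance associated with the supremum norm on $\mathbb R^J$.

**Theorem 1.** *Let $\nu$ be any probability law on $[0,\infty)^J$ and let $\varepsilon>0$.*

*(a) For every large $r$, there is $\theta\in\Theta$ such that $\pi(\nu_{r,\theta},\nu)\le\varepsilon$.*

*(b) There are an integer $P$ and a set of at least $(1-\varepsilon)P$ residues modulo $P$, including those of all large powers of $2$, with the following property. For each of these residues $\bar r$, there is a nonempty open set $O$ such that $\pi(\nu_{r,\theta},\nu)\le\varepsilon$ for all large $r\equiv\bar r$ and all*
$$\theta=\big(\mu+(v,0)\log r,\ \omega,\ \gamma,\ \sigma\big)\in\Theta,\qquad(\mu,\omega)\in O.$$

Part (b) shows that the phenomenon does not require variances that vanish with $r$. It occurs for every volatility, on a region of fixed size which moves away at speed $\log r$ only.

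The mechanism is as follows in model (2). When $\rho$ is close to $3r$, one Euler step is a quadratic map close to the fully chaotic one. This map can be given an attracting cycle that passes near prescribed values at prescribed times. A subject attracted by the cycle is characterized by its phase. The log-normal initial value covers many orders of magnitude, and $\iota$ can be tuned so that successive ranges of magnitude lead to prescribed phases. The scheme thus creates a discrete random effect with an arbitrary law.

### 3.2. Convergence to the nonparametric estimator

**Theorem 2.** *For every nonnegative data set,*
$$\lim_{r\to\infty}\ \sup_{\Theta}\ell_r=\ell_{NP},\qquad\text{whereas}\qquad \ell(\theta)<\ell_{NP}\ \text{ for all }\theta\in\Theta .$$
*Let $\widehat\theta_r\in\Theta$ satisfy $\ell_r(\widehat\theta_r)-\sup_\Theta\ell_r\to0$. Then:*

*(a) the laws $\nu_{r,\widehat\theta_r}$ are tight and all their limit points are NPMLEs;*

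*(b) $\widehat\sigma_r\to\sigma_-$;*

*(c) the sequence $\widehat\theta_r$ has no limit point in $\Theta$.*

*If $\gamma$ is known, the same conclusions hold along $r=2^k$.*

In particular, whenever the exact MLE exists, the Euler MLE does not converge to it. Conclusion (c) also holds for data with negative entries (see Appendix 6.3).

The exact model cannot in general approach $\ell_{NP}$, even along diverging parameters. Call a vector monotone if its coordinates are nondecreasing or nonincreasing.

**Proposition 1.** *In model (2), suppose that some $y_i$ is at Euclidean distance greater than $\sigma_-\sqrt{2\log n}$ from the set of monotone vectors. Then $\sup_\Theta\ell<\lim_r\sup_\Theta\ell_r$.*

## 4. Splitting scheme: convergence on the whole parameter set

Let $\Xi_t(\cdot,\phi)$ be the flow of $\dot x=a(x,\phi)$, which is explicit in model (2). When $b(x)=x$, consider the Lie–Trotter scheme
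$$\widetilde X_0=e^\zeta,\qquad\widetilde X_{u+1}=\Xi_{1/r}(\widetilde X_u,\phi)\,\exp\big(\gamma U_u/\sqrt r-\gamma^2/(2r)\big),$$
and denote its log-likelihood by $\widetilde\ell_r$. Its transitions are log-normal, so it can replace (4) in a particle filter. Fang et al. (2026) study inference with such schemes on compact parameter sets. Here we need uniformity on $\Theta$.

**Theorem 3.** *Assume that $b(x)=x$ and that $a(x,\phi)/x$ is nonincreasing in $x$, as in (2) and (3). Then there is $C$ such that, for all $r\ge2$,*
$$\sup_\Theta\big|e^{\widetilde\ell_r}-e^{\ell}\big|\le C\sqrt{(\log r)/r}.$$
*Consequently, $\widetilde\ell_r(\widetilde\theta_r)-\sup_\Theta\widetilde\ell_r\to0$ implies $\ell(\widetilde\theta_r)\to\sup_\Theta\ell$.*

The failure in Theorem 2 is thus specific to the choice of scheme.

## 5. Discussion

Without bounds on the law of the random effects, refining the Euler grid can turn a parametric model into a nonparametric one. A global search on the Euler likelihood is then unreliable, however fine the grid. Compact parameter sets avoid the problem, and so does the scheme of Section 4.

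The false parameters are extreme: the growth rate is of order $r$ and the initial value is very dispersed on the logarithmic scale. The values of $r$ required by our proof may be very large. We do not claim that a local algorithm such as SAEM reaches these parameters from a reasonable starting point.

The construction uses the curvature of the drift, the input term and an unobserved initial value. It does not cover linear drifts or the logistic equation without input. When $\gamma$ is known, we do not know whether the exceptional residues in Theorem 1(b) can be removed.

## 6. Appendix

### 6.1. Encoding a distribution in a quadratic map

Let $F(x)=\lambda-x^2$, with $1<\lambda\le2$, and $c_k=F^k(0)$.

**Lemma 1.** *Fix positive weights $w_1,\dots,w_M$ of sum one, points $z_{lj}\in(-2,0)$ for $l\le M$ and $j\le J$, and $\delta\in(0,1)$. There are integers $D,P_0$ and a constant $C$ with the following property. Let $P\ge P_0$ and let $\bar r$ be a residue modulo $P$ such that*
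$$\operatorname{dist}(j\bar r,P\mathbb Z)\ge MD,\qquad 1\le j<J. \tag{5}$$
*Then there are $\lambda\in(1,2)$, a point $x_\star\in(-2,-2+\delta)$ with $F(x_\star)>x_\star$, a log-normal variable $\xi$ and disjoint compact intervals $K_1,\dots,K_M\subset(x_\star,\lambda)$ such that:*

*(i) $c_P=0$, the orbit of each $x\in K_l$ stays in $[x,\lambda]$, and every neighborhood of $0$ contains an iterate of $K_l$;*

*(ii) $\mathbb P(x_\star+\xi\in K_l)>w_l-\delta$;*

*(iii) $|F^{jr}(x)-z_{lj}|<\delta$ for all $x\in K_l$, $1\le j\le J$ and $r\equiv\bar r \pmod P$ with $r\ge CP^2$.*

We use Koebe's distortion theorem (Duren, 1983, Chapter 2). If $R$ is univalent on a disc of center $z_0$ and radius $\varrho$, and $|z-z_0|\le t\varrho$ with $t<1$, then
$$\frac{1-t}{(1+t)^3}\le\frac{|R'(z)|}{|R'(z_0)|}\le\frac{1+t}{(1-t)^3}. \tag{6}$$

PROOF. *Step 1: choices that do not depend on $P$.* Set $g_\pm(y)=\pm\sqrt{\lambda-y}$. For a word $s\in\{+,-\}^D$, set $g_s=g_{s_1}\circ\dots\circ g_{s_D}$.

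When $\lambda=2$, we have $F(-2\cos u)=-2\cos2u$. The intervals $g_s([-2,2])$ then cover $[-2,2]$ and have length at most $2\pi2^{-D}$, and $g_\pm$ preserve $(-2,2)$. Continuity in $\lambda$ gives:

> (W) Let $I_0\subset(-2,2)$ be a compact interval and $V\subset(-2,2)$ a nonempty open interval. For every large $D$, there is a word $s$ of length $D$ such that $g_s(I_0)\subset V$ for all $\lambda$ close to $2$, the intermediate images lying in a fixed compact subset of $(-2,2)$.

Choose $\eta_0\in(0,1)$ such that all $z_{lj}>-2+\eta_0$, and let $I_0=[-2+\eta_0,\,2-\eta_0/4]$. For $\lambda$ close to $2$, $g_+(I_0)\subset I_0$.

By (W), there are words $s_{lj}$ of a common length $D$ and a number $\eta\in(0,\delta/3)$ such that, for $\lambda\in[2-\eta,2]$,
$$g_+(I_0)\subset I_0,\qquad g_{s_{lj}}(I_0)\subset I_0\cap(z_{lj}-\delta/2,\,z_{lj}+\delta/2),$$
and such that $I_0$ and all the intermediate images lie in $[-2+2\eta,\,2-2\eta]$.

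Set $d=\sqrt\eta/20$. By (W) again, there are words $s',s''$ and $\lambda_0\in(2-\eta,2)$ such that, for $\lambda\in[\lambda_0,2]$,
$$g_{s'}(I_0)\subset(d/4,\,d/2),\qquad g_{s''}(I_0)\subset(-2+\eta,\,-2+2\eta).$$

Let $\beta$ be the negative fixed point of $F$. For $\lambda<2$, we have $-2<\beta<-\lambda$, hence $c_2=F(-\lambda)>\beta$. Also $F(x)>x$ on $(\beta,0]$. So at $\lambda=\lambda_0$ some $c_k$ with $k\ge2$ is nonnegative, whereas all of them equal $-2$ at $\lambda=2$.

Let $N\ge2$ be the first index such that $c_N$ vanishes somewhere on $[\lambda_0,2]$, and let $\lambda_1$ be its largest zero there. On $[\lambda_1,2]$ we have $c_2,\dots,c_N\le0$, and $c_{N+1}$ goes from $\lambda_1>2-2\eta$ to $-2$.

From now on, the constants in $O(\cdot)$ and the meaning of "$P$ large" depend only on $(w_l)$, $(z_{lj})$ and $\delta$.

*Step 2: the cycle.* By (5), the $MJ$ residues
$$k_{lj}\equiv k_0+lD+j\bar r\pmod P$$
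are at cyclic distance at least $D$ from each other. One of the gaps between them has length at least $P/(MJ)$. For $P$ large, we can therefore choose $k_0$ so that all $k_{lj}\in[N+1,P-D]$.

Define signs $\epsilon_k$, for $N<k<P$, by writing the word $s_{lj}$ at positions $k_{lj},\dots,k_{lj}+D-1$ and $+$ elsewhere. Set $x_P=0$ and $x_k=g_{\epsilon_k}(x_{k+1})$. Each $x_k$ is a continuous function of $\lambda$ with values in $[-2+2\eta,\,2-2\eta]$. By the intermediate value theorem, $c_{N+1}=x_{N+1}$ for some $\lambda\in(\lambda_1,2)$.

Fix this $\lambda$. Then $c_k=x_k$ for $N<k\le P$. In particular $c_P=0$, and
$$|c_{k_{lj}}-z_{lj}|<\delta/2,\qquad c_k^2=\lambda-c_{k+1}\ge\eta\ge2-\lambda\quad(0<k<P). \tag{7}$$

*Step 3: the basin of $0$.* Let $\Lambda=\prod_{k=1}^{P-1}|2c_k|$. By (7),
$$4-c_{k+1}^2=(2-\lambda+c_k^2)(2+\lambda-c_k^2)\le2c_k^2(4-c_k^2),\qquad 0<k<P.$$
Multiplying these inequalities, and using $|c_k|<2$, gives $2^{(P-1)/2}\le\Lambda\le4^P$.

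The critical values of $F^m$ are $c_1,\dots,c_m$. By (7), for $1\le k\le P$, the inverse branch $R_k$ of $F^{P-k}$ with $R_k(0)=c_k$ is univalent on $\{|z|<20d\}$. Moreover $|R_k|\le2$, since $\{|z|\le2\}$ contains its preimage under $F$. Inequality (6) with $t=1/20$ gives $\Lambda|R_1'|\in[4/5,5/4]$ on $[-d,d]$.

For $0<y\le d$, set
$$\psi(y)=\sqrt{\lambda-R_1(\pm y)},$$
with the sign that makes the radicand positive. The function $\psi$ is increasing, and
$$F^k(\psi(y))=R_k(\pm y)\quad(1\le k\le P),\qquad \frac{4y}{5\Lambda}\le\psi(y)^2\le\frac{5y}{4\Lambda}.$$
Take $P$ so large that $5/(4\Lambda)<d/4$. Then $\psi$ maps $(0,d)$ into itself and has a smallest positive fixed point $q\in[4/(5\Lambda),\,5/(4\Lambda)]$. At this point,
$$\psi'(q)=\frac{|R_1'(\pm q)|}{2q}=e^{-\alpha}\qquad\text{for some }\alpha\in[\log(5/4),\,\log4].$$

The function $\psi$ maps $(0,q)$ onto itself, with $\psi(y)>y$. Thus $|F^P(x)|=\psi^{-1}(|x|)<|x|$ for $0<|x|<q$, and $F^{mP}\to0$ locally uniformly on $(-q,q)$. The Schwarz lemma applied to $R_k-c_k$, and then periodicity, give for $P$ large
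$$|F^k(x)-c_k|\le\frac{4q}{20d}<\delta/2,\qquad |x|<q,\quad k\ge0. \tag{8}$$

*Step 4: preimages of the basin at widely separated scales.* A *branch of order $m\ge1$* is a continuous increasing function $\Gamma$ on $(0,d)$ such that $|F^m(\Gamma(y))|=y$. Since $F$ is even, a composition of branches, when defined, is a branch, and the orders add.

The discs with diameters $(0,d)$ and $(-d,0)$ contain no $c_k$. Every branch therefore extends univalently to the first one. Let $I=[q/2,d/2]$. By (6), whatever the order,
$$\Gamma'(y)/\Gamma'(y')\le(2d/q)^4=e^{O(P)},\qquad y,y'\in I. \tag{9}$$

The iterate $\psi^m$ is a branch of order $mP$ that preserves $I$. By (9), $(\psi^m)'=e^{-\alpha m+O(P)}$ on $I$, uniformly in $m$.

For $0\le k<P$, define two more branches by
$$\chi_k(y)=g_{s'}\circ g_+^k(\pm y),\qquad \widetilde\chi_k(y)=-g_-^{N-1}\circ g_{s''}\circ g_+^k(\pm y),$$
each sign being chosen to make the function increasing. They have the following properties.

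- Their orders are $O(P)$ and run through all residues modulo $P$ as $k$ varies.
- Their derivatives are $e^{O(P)}$ on $I$. The lower bound follows from $|g_\pm'|\ge1/4$, and the upper bound from the mean value theorem and (9).
- The values of $\chi_k$ lie in $(q,d/2)\subset I$.
- The values of $-\widetilde\chi_k$ lie in $(\beta,c_2)$. Indeed, $g_{s''}(I_0)\subset(\beta,c_{N+1})$, and the increasing map $g_-^{N-1}$ fixes $\beta$ and sends $c_{N+1}$ to $c_2$.

Given positive integers $m_1,\dots,m_M$, set $\tau_0=0$, $\tau_l=\alpha(m_1+\dots+m_l)$, and
$$\Gamma_1=\widetilde\chi_{i_1},\qquad\Gamma_{l+1}=\Gamma_l\circ\psi^{m_l}\circ\chi_{i_{l+1}}\quad(l<M).$$
We choose each $i_l$ so that the order $N_l$ of $\Gamma_l$ satisfies
$$N_l\equiv-k_0-lD\pmod P. \tag{10}$$

By the chain rule, $\Gamma_l'=e^{-\tau_{l-1}+O(P)}$ on $I$. The interval $V_l=\Gamma_l((q/2,q))$ thus has length $e^{-\tau_{l-1}+O(P)}$, and its right endpoint is $u_l=\Gamma_l(q)$. The points $u_l$ and $u_{l+1}$ are the images of $q$ and $\chi_{i_{l+1}}(q)$ under $\Gamma_l\circ\psi^{m_l}$, so
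$$0<u_{l+1}-u_l\le e^{-\tau_l+O(P)}.$$
Hence $0\le u_M-u_l\le e^{-\tau_l+O(P)}$. It follows that there is $C_1$, independent of $P$ and of the $m_l$, such that for $\xi>0$ and $l\le M$,
$$\tau_{l-1}+C_1P\le-\log\xi\le\tau_l-C_1P\quad\Longrightarrow\quad u_M-\xi\in V_l. \tag{11}$$

*Step 5: the log-normal law.* Let $Z$ be standard Gaussian. Choose real numbers $t_0<\dots<t_M$ and $\delta'>0$ such that the intervals $H_l=[t_{l-1}+\delta',\,t_l-\delta']$ are nonempty and $\mathbb P(Z\in H_l)>w_l-\delta$. Set
$$L=(C_1+M\log4)P/\delta',\qquad m_l=\lceil L(t_l-t_{l-1})/\alpha\rceil,$$
$$x_\star=-u_M,\qquad\xi=e^{-L(Z-t_0)},\qquad K_l=\{x_\star+e^{-L(t-t_0)}:t\in H_l\}.$$
The $K_l$ are disjoint and satisfy (ii). Since $0\le\tau_l-L(t_l-t_0)\le M\log4$, implication (11) gives $-K_l\subset V_l$.

Therefore $x_\star$ and the $K_l$ lie in $(\beta,c_2)$. This gives $F(x_\star)>x_\star$ and $0<x_\star+2<(2-\lambda)(1+\lambda)<\delta$. For $x\in(\beta,c_2)$, the map $F$ sends $[x,\lambda]$ into itself. Moreover $F^{N_l}(K_l)$ is a compact subset of $(-q,q)$. This proves (i).

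Finally, $m_l=O(P)$, so $N_l\le CP^2$ for some $C$. If $r\equiv\bar r$ and $r\ge CP^2$, then $jr-N_l$ is nonnegative and, by (10), congruent to $k_{lj}$. Now (8) and (7) give (iii). ∎

### 6.2. Proof of Theorem 1

It suffices to treat a law $\nu$ with atoms $x_1,\dots,x_M\in(0,S)^J$ and weights $w_l$, since such laws are dense. Apply Lemma 1 with $z_{lj}=-2+x_{lj}/S$ and with $\delta$ so small that $\max(3S\delta,2M\delta)\le\varepsilon$. Suppose for now that $P\ge P_0$ and $\bar r$ satisfy (5).

The change of variable $X=S(x-x_\star)$ turns $F$ into $T(X)=X+Q(X)$, where
$$Q(X)=S\big(F(x_\star)-x_\star\big)+(-2x_\star-1)X-X^2/S.$$
This polynomial has the form required in (M2). Let $K_l'=S(K_l-x_\star)$. The log-normal variable $S\xi$ belongs to $K_l'$ with probability greater than $w_l-\delta$. The orbits starting in $K_l'$ stay in a compact subset of $(0,4S)$, and satisfy $|T^{jr}(X_0)-x_{lj}|\le2S\delta$ for $r$ as in (iii).

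These orbits are stable in the following sense. There is $\varepsilon_0>0$ such that, if $X_0\in K_l'$ and $|X_{u+1}-T(X_u)|\le\varepsilon_0$ as long as $X_u\in[0,4S]$, then
$$X_u\in(0,4S)\quad\text{and}\quad|X_u-T^u(X_0)|\le S\delta\quad\text{for all }u.$$
Indeed, $T^P$ fixes the critical point and has derivative zero there. So it maps any small closed interval $V$ centered at this point into the interior of $V$, and the first $P$ images of $V$ are as small as we wish. By (i), an iterate of $K_l'$ lies in the interior of $V$. For $\varepsilon_0$ small, continuity over finitely many steps shows that the perturbed orbit follows the true one into $V$, and then returns to $V$ every $P$ steps, staying close to the cycle.

Consider the disjoint events
$$E_l=\Big\{e^\zeta\in K_l',\quad\sup_{[0,4S]}|r^{-1}a(\cdot,\phi)-Q|<\frac{\varepsilon_0}2,\quad\frac{\gamma}{\sqrt r}\,\sup_{[0,4S]}|b|\,\max_{u<Jr}|U_u|\le\frac{\varepsilon_0}2\Big\}.$$
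On $E_l$, the Euler path stays positive and its observed vector is within $3S\delta$ of $x_l$. Hence $\pi(\nu_{r,\theta},\nu)\le\varepsilon$ as soon as $r\equiv\bar r$, $r\ge CP^2$ and
$$\mathbb P(E_l)\ge w_l-2\delta,\qquad l\le M. \tag{12}$$

*(a)* For $r$ large, the positive integer $\prod_{1\le j<J}\prod_{|i|<MD}(jr-i)$ has $O(\log r)$ prime factors. Some prime $P\in[P_0,r^{1/3}]$ therefore does not divide it. Then the residue of $r$ satisfies (5), and $CP^2\le r$ for $r$ large.

Give $e^\zeta$ the law of $S\xi$. By (M2) applied to $rQ$, the second condition in $E_l$ holds on a nonempty open set of values of $\phi$. Center $\phi$ in this set, and take its standard deviations and $\gamma$ small enough. Then (12) holds.

*(b)* Take $P=2^kP'$, where $P'>J$ is an odd prime and $k$ is large. Each congruence $j\bar r\equiv i$ has at most $j$ solutions, so at most $2MDJ^2\le\varepsilon P$ residues violate (5). For $m\ge k$ and $1\le j<J$, the distance from $j2^m$ to $P\mathbb Z$ is a nonzero multiple of $2^k\ge MD$. So $2^m$ satisfies (5).

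Fix $\bar r$ satisfying (5). Let $O$ be the set of $(\mu,\omega)$ such that, for every $l$,
$$\mathbb P_{\mu,\omega}\Big(e^\zeta\in K_l',\ \sup_{[0,4S]}|a(\cdot,\phi)-Q|<\varepsilon_0/2\Big)>w_l-\delta.$$
This set is open, and it is nonempty by (M2). By (M3), translating $\phi$ by $v\log r$ multiplies the drift by $r$. Since $r^{-1/2}\max_{u<Jr}|U_u|\to0$ in probability, (12) holds for large $r$, uniformly over $O$ and $\gamma\le\gamma_+$. ∎

### 6.3. Proof of Theorem 2

The next lemma collects standard facts (see Lindsay, 1983). Let $\bar y=\max_{i,j}y_{ij}$.

**Lemma 2.** *NPMLEs exist and are supported in $[0,\bar y]^J$. The support of each one meets the closed Euclidean ball of radius $\sigma_-\sqrt{2\log n}$ around every $y_i$. If $\mathcal L(\nu_m*N_{\sigma_m})\to\ell_{NP}$, then $\sigma_m\to\sigma_-$, the sequence $(\nu_m)$ is tight, and its limit points are NPMLEs.*

PROOF. Since $f$ vanishes at infinity, any vague limit $G$ of a maximizing sequence satisfies $\mathcal L(G)=\ell_{NP}$. It has mass one, because otherwise adding mass would increase $\mathcal L$. Projecting a point outside $[0,\bar y]^J$ onto this box brings it strictly closer to every $y_i$. So any maximizer is supported in the box.

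The derivative of $\mathcal L((1-t)G+t\delta_{y_i})$ at $t=0$ is nonpositive. This gives $\int f(y_i-x)G(dx)\ge f(0)/n$, hence the assertion on the balls.

Finally, if $\sigma_m-\sigma_-$ were bounded away from zero along a subsequence, so would be the mass of $\nu_m*N_{\sigma_m}$ outside $[-1,\bar y+1]^J$. This is impossible. Thus $\sigma_m\to\sigma_-$, and $\nu_m$ has the same limit points as $\nu_m*N_{\sigma_m}$. ∎

By definition, $\ell_r\le\ell_{NP}$. The functional $\mathcal L$ is weakly continuous. Theorem 1(a), applied to an NPMLE with $\sigma=\sigma_-$, therefore gives $\sup_\Theta\ell_r\to\ell_{NP}$. For known $\gamma$ and $r=2^k$, we use Theorem 1(b) instead. Lemma 2 then yields (a) and (b). It also gives $\ell(\theta)<\ell_{NP}$, since $\nu_\theta$ has unbounded support.

Suppose that $\widehat\theta_r\to\theta\in\Theta$ along a subsequence. Write the random effects as $\mu+\omega Z$ coordinatewise, and use the same $Z$ and the same Brownian motion for all $r$. Conditionally on $Z$, the coefficients are Lipschitz until the paths leave a compact subset of $(0,\infty)$. The usual localization and Gronwall argument (Gyöngy, 1998) shows that the Euler vector converges in probability to the exact vector at $\theta$. Hence $\ell_r(\widehat\theta_r)\to\ell(\theta)<\ell_{NP}$, a contradiction. This proves (c).

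For data of arbitrary sign, capping each coordinate under $\nu_\theta$ at $\max(\bar y,0)$ strictly increases the likelihood. Theorem 1 applied to the capped law gives $\liminf_r\sup_\Theta\ell_r>\ell(\theta)$, so (c) still holds. ∎

### 6.4. Proof of Theorem 3

Set $h(z)=e^{-z}a(e^z,\phi)$, which is nonincreasing, and $W_t=\gamma B_t-\gamma^2t/2$. Consider
$$Z_t=\zeta+\int_0^th(Z_s)\,ds+W_t,\qquad\widetilde Z_t=\zeta+\int_0^th(\widetilde Z_s)\,ds+W_{\lfloor rt\rfloor/r}. \tag{13}$$
Then $e^{Z}$ is the exact process and $(e^{\widetilde Z_{u/r}})_u$ is the splitting scheme.

Let $\Delta_r=\sup_{t\le J}|W_t-W_{\lfloor rt\rfloor/r}|$ and $Y_t=\int_0^t(h(Z_s)-h(\widetilde Z_s))\,ds$. If $Y_t>\Delta_r$, then $Z_t>\widetilde Z_t$ and the integrand is nonpositive. Symmetrically, it is nonnegative if $Y_t<-\Delta_r$. Thus $|Y|\le\Delta_r$, and $|Z_j-\widetilde Z_j|\le\Delta_r$ at integer times, whatever the random effects.

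The Gaussian maximal inequality gives $\mathbb E\Delta_r\le C\sqrt{(\log r)/r}$, uniformly in $\gamma\le\gamma_+$. The functions $z\mapsto\sigma^{-1}\exp(-(y_{ij}-e^z)^2/(2\sigma^2))$ are bounded and Lipschitz, uniformly in $\sigma\ge\sigma_-$. Up to a constant, each likelihood is the expectation of a product of $nJ$ such functions. This proves the uniform bound. The last assertion follows because $\sup_\Theta e^\ell>0$. ∎

### 6.5. Proof of Proposition 1

Suppose that $\ell(\theta_m)\to\ell_{NP}$. By Lemma 2, along a subsequence, $\nu_{\theta_m}$ converges to a law on $[0,\bar y]^J$ whose support contains a nonmonotone vector.

Use the notation of (13). There are then an interval $[z,z+3s]$ with $s>0$, an index $j<J$ and $c>0$ such that, for large $m$, the event
$$E=\{Z\text{ crosses }[z,z+3s]\text{ in both directions during }[0,J],\text{ and }Z_j\ge z+3s\}$$
has probability at least $2c$. The set $\mathcal A_m$ of random effects for which $\mathbb P(E\mid\phi,\zeta)\ge c$ has probability at least $c$.

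Since $h$ is nonincreasing, a downward crossing of $[z,z+s]$ and an upward crossing of $[z+2s,z+3s]$ require, respectively,
$$W_{t'}-W_t\le-s-(t'-t)h(z+s),\qquad W_{t'}-W_t\ge s-(t'-t)h(z+2s),$$
each for some $t<t'\le J$. By continuity of Brownian paths and the bound $\gamma\le\gamma_+$, there is $C$ independent of $m$ such that
$$-C\le h(z+2s)\le h(z+s)\le C\quad\text{on }\mathcal A_m.$$
At least one of the two crossings forces $W$ to oscillate by $s$ or more. Hence $\gamma_m\ge\gamma_0$ for some $\gamma_0>0$.

In model (2), $h(u)=\iota e^{-u}+\rho-(\rho/A)e^u$. Therefore $(\rho/A)(e^{z+2s}-e^{z+s})\le2C$, and $h(u)\ge-C'e^u$ for all $u$, on $\mathcal A_m$.

Now apply the Markov property at time $j$, and compare $Z$ with the solution of $dZ'=-C'e^{Z'}dt+dW$ started at $z+3s$. This solution exceeds $\log(\bar y+1)$ after one time unit with probability at least $c'>0$, uniformly in $\gamma\in[\gamma_0,\gamma_+]$. Thus $\nu_{\theta_m}(x_{j+1}\ge\bar y+1)\ge c^2c'$ for large $m$. This contradicts the fact that the limit is supported in $[0,\bar y]^J$. ∎
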